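# Every Bell-nonlocal coupling saves an unbounded factor in two-way interactive communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users interact over one channel in each direction. The channels are coupled by a no-signalling box, a device which by itself carries no information. Let the box have finite alphabets and violate a Bell inequality, by however little. We prove that there are total Boolean functions which can be computed with $n$ uses of the box and $O(n/\log n)$ bits, while without the box their bounded-error communication complexity, and even their amortized rate, is $\Theta(n)$. The functions depend on the box and have very long inputs, and the protocol uses many rounds. This settles, for interactive protocols, whether every Bell violation gives an advantage in communication complexity. It follows that, for every such coupling, source-channel separation loses an unbounded factor on suitable dependent sources as the two capacities tend to zero.

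## I. Introduction

Agarwal [1] proves that source-channel separation is optimal when two users exchange dependent sources interactively over two independent memoryless channels, and proposes the study of coupled channels. We study couplings which have zero capacity in both directions. These are the no-signalling boxes. A *local* box amounts to shared randomness and saves nothing. We show that every other box saves an unbounded factor, even when the users only want one bit which is a function of their inputs. Section II states the results. Section III proves an inequality for protocols which work in stages. Section IV gives a problem on which every protocol can be cut into such stages. Section V turns this problem into a total function, and Section VI returns to separation.

Two-way channels originate in [2]. The rates needed for interactive source coding and function computation are characterized in [3], [4], [5]. Entanglement can reduce communication [6], and sufficiently large quantum advantages imply Bell violations [7]. Popescu–Rohrlich boxes which work with probability above about $0.908$ make communication complexity trivial [8], [9].

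Much less is known about weak violations. Violating a correlation Bell inequality improves the success probability of a task in which each party sends one bit [10], and further families of one-way tasks appear in [11]. Tavakoli, Żukowski and Brukner [12] ask whether every nonlocal distribution gives an advantage in some communication problem. Their results, for one message and fixed alphabets, point to a negative answer. Theorem 1 shows that with interaction the answer is positive, by a growing factor in the number of bits.

Separation over independent links is also proved in [13] and, for networks, in [14]. It can fail over two-way channels [2], [15]. In Theorem 2 it fails by an arbitrarily large factor, although the coupling is arbitrarily close to shared randomness and leaves the capacity region unchanged.

Several tools are borrowed:

- accounting over a tree of time intervals, as in [16];
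- inputs placed on a tree of possible conversations, as in [17];
- a covering trick in the style of [18];
- change of measure, as in [19];
- the decomposition into dense parts of [20];
- cheat sheets [21], [22] (see [23] for a recent use), which we check with the Hadamard proof system [24] applied to shared data [25].

## II. The mathematical formulation of the problem of interactive communication over coupled channels

All alphabets are finite, and information is measured in nats.

A *box* is a conditional law $W(a,b|x,y)$. User 1 enters a setting $x\in\mathcal X$ and sees $a\in\mathcal A$. User 2 enters $y\in\mathcal Y$ and sees $b\in\mathcal B$. The law of $a$ does not depend on $y$, and that of $b$ does not depend on $x$. The box is *local* if it is a mixture of products $\alpha(a|x)\beta(b|y)$, and *nonlocal* otherwise.

A *protocol* exchanges finitely many noiseless messages and may use private and public coins. It is *classical* if it uses no box. User 2 gives the output. The transcript $T$ includes the public coins. The *information cost* of a classical protocol on inputs $(Z_1,Z_2)$ is
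$$I(Z_1;T|Z_2)+I(Z_2;T|Z_1).$$
We use three standard facts about classical protocols [3], [4], [5].

**(F1)** Independent inputs remain independent given the transcript up to any stopping time. For such inputs the cost equals $I(Z_1,Z_2;T)$.

**(F2)** The cost is concave in the input law and is at most the length of the communication.

**(F3)** Suppose a code for a block of i.i.d. pairs has sum rate $R$, with any number of rounds. Then some protocol for a single pair has cost at most $R$, and its inputs and output have the law of those at a uniformly chosen position of the block.

**Theorem 1.** *For every nonlocal box $W$ there is $\kappa>0$ such that, for infinitely many $n$, there are a total Boolean function $f_n(z_1,z_2)$ and an input law $\mu_n$ with the following properties.*

1. *A protocol with $n$ copies of $W$, all used before the first message, computes $f_n$ with error at most $n^{-1/10}$ on every input. It sends $O(n/\log n)$ bits in $O(n^{1/10})$ messages.*
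2. *Every classical protocol which computes $f_n$ with error at most $1/3$ under $\mu_n$ has information cost at least $\kappa n$.*

By (F2) and (F3), the bound $\kappa n$ applies both to communication complexity and to the amortized rate. Its order is right, since $O(n)$ bits simulate $n$ boxes. A local box can be replaced by public coins, so the hypothesis is necessary.

Now let $\mathcal C_1$ be a discrete memoryless channel from User 1 to User 2, and $\mathcal C_2$ one in the opposite direction, with capacities $C_1,C_2>0$. One *slot* provides one independent use of each of $\mathcal C_1$, $\mathcal C_2$ and $W$. Shannon's outer bound [2] shows that the capacity region is still $[0,C_1]\times[0,C_2]$. A *separation architecture* with $\rho$ slots per source symbol is therefore a classical source code with rates at most $\rho C_1$ and $\rho C_2$, carried by channel codes. As in [1], each distortion measure depends only on one source and its reproduction.

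**Theorem 2.** *Let $W$ be nonlocal, let $\kappa$ be as in Theorem 1, and let $C_1,C_2>0$. For infinitely many $n$ there are an i.i.d. source pair and $\{0,1\}$-valued distortion measures such that:*

1. *a joint code attains distortions $o(1)$ with $(1+o(1))n$ slots per source symbol;*
2. *every separation architecture with distortions at most $1/4$ needs at least $\kappa n/(C_1+C_2)$ slots per source symbol.*

## III. Staged tests

Fix a nonlocal $W$. The local boxes form a polytope. Hence there are a loss function $\ell(x,y,a,b)\in[0,1]$ and numbers $\ell_0$ and $\gamma\in(0,1/6]$ with the following property. For independent uniform settings, every local box has mean loss at least $\ell_0$, and $W$ has mean loss at most $\ell_0-6\gamma$.

Let $J$ be a large integer. Asymptotic notation refers to $J\to\infty$. Put
$$N=9^J,\qquad n=N^{10},\qquad \lambda=\frac{\gamma^2J}{12},\qquad p=\frac1{\lambda N},\qquad \delta=N^{-4}.$$
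Note that $\delta/p^2=o(1)$.

There will be $N$ stages. At stage $t$ the users receive private flags $U_t,V_t$, each raised with probability $p$, and publish answers $A_t,B_t$. A test compares a flagged answer of User 1 with a later flagged answer of User 2.

The tested stages $(r,s)$ are chosen as follows. Take $j$ uniform in $\{J,\dots,2J-1\}$. Cut $\{1,\dots,N\}$ into consecutive blocks of length $3^{j+1}$ and take a uniform block $\Pi$, with thirds $\Pi_1,\Pi_2,\Pi_3$. Take $r\in\Pi_1$ and $s\in\Pi_2$ independently and uniformly. Write $E_*$ for the average over these choices. Each of $r,s$ takes any given value with probability at most $3/N$.

**Lemma 1.** *On a finite probability space, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be $\sigma$-fields. Let $X,Y$ be settings, $U_t,V_t$ bits, and $A_t,B_t$ answers measurable with respect to $\mathcal F_t$. Assume the following, together with the analogues of (a) and (c) for $Y,V_t$.*

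*(a) $E\,|P(U_t=1|\mathcal F_{t-1},X)-p|\le\delta$ for all $t$.*

*(b) For $r<s$, the law of $((X,U_r),(Y,V_s))$ given $\mathcal F_s$ is at mean $L^1$ distance at most $\delta$ from the product of its two marginals.*

*(c) $E\,D(P_{X|\mathcal F_N}\|\mathrm{unif})+\sum_tE\,D(P_{U_t|\mathcal F_N}\|\mathrm{Ber}(p))\le\gamma^2$.*

*Then, for large $J$,*
$$E_*E\big[p^{-2}U_rV_s\,\ell(X,Y,A_r,B_s)\big]>\ell_0-5\gamma. \tag{1}$$

The idea is that, at most scales, the transcript cannot tell a flag in $\Pi_1$ from a flag in $\Pi_3$. A flag in $\Pi_3$ has not yet arrived when User 2 answers.

**Proof.** Let $p_r=P(U_r=1)$ and $p'_s=P(V_s=1)$. Both are within $\delta$ of $p$. Define random arrays
$$F_r(x,a)=\frac{P(X=x,U_r=1,A_r=a|\mathcal F_N)}{p_r},\qquad G_s(y,b)=\frac{P(Y=y,V_s=1,B_s=b|\mathcal F_N)}{p'_s}.$$
For any array, write $|F|$ for its $L^1$ norm and $F^t=E[F|\mathcal F_t]$. Put
$$\langle F,G\rangle=\sum_{x,y,a,b}\ell(x,y,a,b)F(x,a)G(y,b),\qquad \mathrm{Ent}\,F=E\sum F\ln F.$$
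Nonnegative arrays with $E|F|=E|F'|=1$ are probability densities. Pinsker's and Jensen's inequalities give
$$E\sum F\ln\frac F{F'}\ge\frac12\big(E|F-F'|\big)^2,\qquad \mathrm{Ent}\,F\ge-h,\quad\text{where } h=\ln(|\mathcal X||\mathcal A|). \tag{2}$$
Let $e_r=E[|F_r|\ln|F_r|]$, and define $e'_s$ likewise from $G_s$. These numbers are nonnegative. We have $\mathrm{Ent}\,F_r\le e_r$ and $p_re_r\le I(U_r;\mathcal F_N)$. By (c),
$$\frac1N\sum_re_r\le\lambda,\qquad \frac1N\sum_se'_s\le\lambda. \tag{3}$$

Since $A_r,B_s$ are $\mathcal F_s$-measurable, (b) shows that the left side of (1) is at least
$$(1-o(1))\,E_*E\langle F_r^s,G_s^s\rangle-o(1). \tag{4}$$

*Step 1: removing stage $s$.* Let $M=3^{J/4}$ and
$$H_s=E\big[G_s^s\,1\{|G_s^s|\le M\}\,\big|\,\mathcal F_{s-1}\big].$$
Truncating $G^s_s$ and then replacing $F_r^s$ by $F_r^{s-1}$ gives
$$E\langle F_r^s,G_s^s\rangle\ge E\langle F_r^{s-1},H_s\rangle-M\,E|F_r^s-F_r^{s-1}|. \tag{5}$$
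By (2) and telescoping, $\sum_t(E|F_r^t-F_r^{t-1}|)^2\le2(e_r+h)$. Given $\Pi$ and $r$, the stage $s$ is uniform on at least $3^J$ values. So the last term of (5) has $E_*$-average at most $M\sqrt{2(3\lambda+h)3^{-J}}=o(1)$.

The function $u\ln u-u+1$ is convex and nonnegative, and it exceeds $u(\ln M-1)$ for $u>M$. Hence the truncation costs
$$E_*E|G_s^{s-1}-H_s|\le\frac{3\lambda}{\ln M-1}\le\gamma^2. \tag{6}$$

*Step 2: moving the flag to the future.* For an interval $\Pi$, let $F_\Pi$ be the average of $F_r$ over $r\in\Pi$. By (2) and the triangle inequality,
$$\frac13\sum_{k=1}^3\mathrm{Ent}\,F_{\Pi_k}-\mathrm{Ent}\,F_\Pi\ge\frac1{12}\big(E|F_{\Pi_1}-F_{\Pi_3}|\big)^2.$$
Average over the blocks of one level, and sum over the $J$ levels. The left side telescopes. By convexity, (2) and (3), its total is at most $\lambda+h$. Therefore
$$E_*E|F_{\Pi_1}-F_{\Pi_3}|\le\sqrt{12(\lambda+h)/J}=\gamma+o(1).$$
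Taking conditional expectations given $\mathcal F_{s-1}$ does not increase this distance. We have $|F_r|\le2/p$ and $|H_s|\le|G_s^{s-1}|$. By (a), $|G_s^{s-1}|$ is at mean distance $O(\delta/p)$ from $1$. Averaging over $r\in\Pi_1$, we get
$$E_*E\langle F_r^{s-1},H_s\rangle\ge E_*E\langle F_{\Pi_3}^{s-1},H_s\rangle-\gamma-o(1). \tag{7}$$

*Step 3: applying the Bell inequality.* For a nonnegative array, put
$$\mathrm{def}\,F=\sum_x\Big(|\mathcal X|^{-1}-\sum_aF(x,a)\Big)_+,$$
and define $\mathrm{def}\,H$ likewise. Then
$$\langle F,H\rangle\ge\ell_0-\mathrm{def}\,F-\mathrm{def}\,H. \tag{8}$$
Indeed, the normalized rows of $F$ and $H$ form a local box. Lower every row sum to at most its uniform value. The mass now missing from the uniform law of $(x,y)$ is at most $\mathrm{def}\,F+\mathrm{def}\,H$.

Every stage in $\Pi_3$ is later than $s$. By (a), the vector of row sums of $F_{\Pi_3}^{s-1}$ is thus at mean $L^1$ distance $O(\delta/p)$ from $P_{X|\mathcal F_{s-1}}$. By (c), the latter is at mean total variation distance at most $\gamma$ from uniform. So $E\,\mathrm{def}\,F_{\Pi_3}^{s-1}\le\gamma+o(1)$. The same argument applies to $G_s^{s-1}$, and (6) then gives $E_*E\,\mathrm{def}\,H_s\le\gamma+\gamma^2+o(1)$.

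Combining (4), (5), (7) and (8), the left side of (1) is at least $\ell_0-3\gamma-\gamma^2-o(1)$. ∎

## IV. A search problem which forces stages

In a communication problem the users see their whole inputs at the start. We hide each user's future flags in tables whose relevant entries are selected by the other user.

Choose $\mathbb A\subseteq\mathcal A^n$ so that every assignment of values to at most $2pn$ coordinates is matched by a member of $\mathbb A$. There are at most $(|\mathcal A|+1)^n$ such assignments, so a random choice gives $|\mathbb A|=O(n|\mathcal A|^{2pn})$. Choose $\mathbb B\subseteq\mathcal B^n$ in the same way.

A *node* of depth $t\le N$ is a sequence $(A_1,B_1,\dots,A_t,B_t)\in(\mathbb A\times\mathbb B)^t$. The nodes of depth $N$ are the *leaves*, and the others are *inner* nodes. The set $\mathbb L$ of leaves satisfies $\ln|\mathbb L|=O(pnN+N\log n)=O(n/\log n)$.

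The input $S_1$ of User 1 consists of:

- a uniform vector $X\in\mathcal X^n$;
- a uniform pointer $\pi_v\in\{1,\dots,n^3\}$ for each inner node $v$;
- a vector $U[v,k]\sim\mathrm{Ber}(p)^n$ for each inner node $v$ and each $k\le n^3$.

The input $S_2$ consists likewise of $Y$, $\pi'_v$ and $V[v,k]$. All these variables are independent. Write $S=(S_1,S_2)$.

On the path $v_0,\dots,v_N$ to a leaf, the flags are
$$U_t=U[v_{t-1},\pi'_{v_{t-1}}],\qquad V_t=V[v_{t-1},\pi_{v_{t-1}}].$$
The leaf is *good* if
$$\frac1n\sum_{i=1}^nE_*\big[p^{-2}U_{r,i}V_{s,i}\,\ell(X_i,Y_i,A_{r,i},B_{s,i})\big]\le\ell_0-5\gamma. \tag{9}$$

**The walk.** With boxes, a good leaf is found as follows. The users enter $X_i,Y_i$ in box $i$ and obtain $a_i,b_i$. At node $v_{t-1}$ they exchange pointers and read their flags. User 1 sends the first $A_t\in\mathbb A$ which agrees with $(a_i)$ wherever $U_{t,i}=1$. User 2 sends $B_t$ in the same way. A user with more than $2pn$ raised flags sends a default answer. The walk takes $O(N)$ messages and $O(n/\log n)$ bits.

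The node $v_{t-1}$ and its pointers do not depend on the tables at depth $t-1$. So the flags met are i.i.d. and independent of the settings and outcomes. Unless a default occurs, the left side of (9) equals an average of $n$ i.i.d. variables in $[0,p^{-2}]$ with mean at most $\ell_0-6\gamma$. By Chebyshev's inequality, the walk misses the good leaves with probability at most
$$\frac{2N}{pn}+\frac1{\gamma^2p^4n}=o(N^{-2}).$$
Call a value of $S$ *regular* if on it the walk reaches a good leaf with probability at least $1-1/N$. By Markov's inequality, $S$ is regular with probability $1-o(1)$.

**Lemma 2.** *Let $J$ be large. Suppose the transcript $T$ of a classical protocol on $S$ determines a list of at most $n$ leaves, which contains a good leaf with probability at least $1/4$. Then $I(S;T)>\gamma^2n/100$.*

**Proof.** Suppose that $I(S;T)\le\gamma^2n/100$. We construct variables which contradict Lemma 1. By padding, assume that there are $\bar m$ messages, with a fixed order of speakers. Let $T^m$ be the transcript through message $m$.

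*Step 1: few nodes are explored.* An inner node $v$ *opens* at the first $m$ for which some value of $\pi_v$ or of $\pi'_v$ has probability above $n^{-2}$ given $T^m$. A law on $n^3$ points with an atom $u>n^{-2}$ has divergence at least $u(\ln(n^3u)-1)\ge n^{-2}$ from uniform. By data processing,
$$P(v\text{ opens})\le n^2\big(I(\pi_v;T)+I(\pi'_v;T)\big).$$
The pointers are independent, so the expected number of nodes which open is at most $n^3$.

For any node $v$, let $\tau_v$ be the first time at which $v$ or a descendant opens, and $\tau_v=\bar m$ if there is none. Call $v$ *marked* if it lies on the path to a node which opens or to a listed leaf. With probability $1-o(1)$, at most $n^4$ nodes are marked.

Rank the marked nodes by $\tau_v$, breaking ties in a fixed order. Let $T(j)$ be the transcript up to the time $\tau_v$ of the node of rank $j$, or the whole transcript if there is no such node. This is a transcript cut at a stopping time, and it determines that node.

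*Step 2: the flags at $v$ are hidden until $\tau_v$.* Order the table positions $e=(v,k)$ by depth, breaking ties in a fixed order. Let $U[{<}e]$ consist of $X$ and the entries before $e$. Put
$$\iota_e(m)=\ln\frac{P(U[e]\mid T^m,U[{<}e])}{P(U[e])}.$$
Then $\iota_e(0)=0$. By (F1), $\iota_e$ does not change when User 2 speaks.

Suppose User 1 sends message $m$, and condition on $T^{m-1}$. The increment of $\iota_e$ is independent of $\pi'_v$. Its mean is a conditional mutual information, hence nonnegative. The event $\tau_v\ge m$ is determined by $T^{m-1}$, and on it $P(\pi'_v=k|T^{m-1})\le n^{-2}$. Summing over $m$,
$$E\big[1\{\pi'_v=k\}\,\iota_e(\tau_v)\big]\le n^{-2}I(U[e];T\mid U[{<}e]). \tag{10}$$

Given $T^{\tau_v}$, $U[{<}e]$ and $S_2$, the mean of $\exp(-\iota_e(\tau_v))$ is at most $1$, again by (F1). The function $u-1+\exp(-u)$ is nonnegative and exceeds $1$ for $u>2$. So the left side of (10) is at least $P(\pi'_v=k,\ \iota_e(\tau_v)>2)$. By the chain rule, the right sides sum over $e$ to at most $1/n$. Thus, with probability $1-o(1)$,
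$$\iota_{(v,\pi'_v)}(\tau_v)\le2\quad\text{for every inner node }v. \tag{11}$$
The same holds for the tables of User 2.

*Step 3: fixing the ranks of a path.* The negative part of an information density has mean at most $1$. By Markov's inequality,
$$\ln\frac{P(S|T)}{P(S)}\le\frac{\gamma^2n}2 \tag{12}$$
fails with probability at most $1/50+o(1)$. So, with probability at least $1/5$, the list contains a good leaf, at most $n^4$ nodes are marked, (11) holds for both users, and (12) holds.

On this event take the first good listed leaf, with path $v_0,\dots,v_N$. Record the ranks $j_0,\dots,j_N$ of these nodes and the pointers along the path. The record has at most $n^{10(N+1)}$ values. Let $Q$ be $P$ conditioned on the event and on the most likely record. Then
$$D(Q\|P)\le\Lambda:=\ln5+10(N+1)\ln n.$$

Under $Q$ the ranks and the pointer values are constants. The prefixes $T_t=T(j_t)$ are nested, $T_N=T$, and $T_t$ determines $v_t$. Hence $T_t$ determines the answers through stage $t$ and the table positions of the flags through stage $t+1$. Write $\Xi_t=(X,Y,U_1,V_1,\dots,U_t,V_t)$.

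To prove:
$$E_QD\big(Q_{U_t|T_{t-1},\Xi_{t-1}}\,\big\|\,\mathrm{Ber}(p)^n\big)\le\Lambda+2,\quad\text{and likewise for }V_t, \tag{13}$$
$$I_Q(X,U_1,\dots,U_t\,;\,Y,V_1,\dots,V_t\mid T_t)\le\Lambda, \tag{14}$$
$$E_QD(Q_{\Xi_N|T}\|P^\circ)\le\gamma^2n. \tag{15}$$
Here $P^\circ$ is the law of independent uniform settings and $\mathrm{Ber}(p)$ flags.

By the chain rule, the mean divergence of any conditional law under $Q$ from the same conditional law under $P$ is at most $\Lambda$.

For (13), let $e$ be the position given by the node of rank $j_{t-1}$ and its recorded pointer $\pi'$. Condition on $T_{t-1}$, $U[{<}e]$ and $S_2$. By (F1) and (11), the $P$-conditional probability of the observed $U[e]$ is at most $\exp(2)$ times its prior probability, $Q$-almost surely. This gives the bound $\Lambda+2$. The conditioning determines $\Xi_{t-1}$ under $Q$, so convexity gives (13).

For (14), the law $P_{S|T_t}$ is a product by (F1). Hence $I_Q(S_1;S_2|T_t)\le\Lambda$, and data processing applies.

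For (15), inequality (12) gives $E_QD(Q_{S|T}\|P_S)\le\Lambda+\gamma^2n/2\le\gamma^2n$. Given $T$, the variable $\Xi_N$ consists of fixed, distinct components of $S$, so data processing applies again.

*Step 4: passing to one coordinate.* Work under $Q$, and let $i$ be an independent uniform coordinate. Let $\mathcal F_t$ be generated by $i$, $T_t$ and the coordinates of $\Xi_t$ before $i$. We check the hypotheses of Lemma 1 for the $i$-th settings, flags and answers.

Divergence from a product law is at least the sum of the divergences of the marginals. So (13), convexity and Pinsker's inequality give (a), because $\sqrt{2(\Lambda+2)/n}\le\delta$.

Expand (14) by the chain rule in both arguments, and keep the terms in which the two coordinates are equal. The conditional mutual information of the two users' $i$-th data given $\mathcal F_t$ is then at most $\Lambda/n$. This gives (b).

The chain rule applied to (15), followed by passage to marginals, gives (c).

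So (1) holds. But the chosen leaf is always good under $Q$, and the expectation of (9) is the negation of (1). ∎

## V. A total Boolean function

Let $\mathbb F$ be a field of size $q$, a power of $2$ with $n^2\le q<2n^2$. Let $\nu$ be the least integer for which $\Omega:=q^\nu\ge(q|\mathbb L|)^{10}$. Then $\ln\Omega=O(n/\log n)$.

For each leaf $v$, give the users *keys* $K_v,K'_v\in\mathbb F^\nu$. Encode $(S_1,K)$ and $(S_2,K')$ in bits, and let $w$ be the concatenation. Say that $w$ has *address* $\omega\in\mathbb F$ if $S$ is regular and $K_v\cdot K'_v=\omega$ for every good leaf $v$. A regular $S$ has a good leaf, so $w$ has at most one address.

For each $\omega$, take a Boolean circuit which decides whether $w$ has address $\omega$. Its gates and its acceptance condition form a system of quadratic equations over $\mathbb F_2$. Pad all these systems to the same number $m$ of variables. A *certificate* for $(\omega,w)$ is a pair $(\xi,\xi\xi^{\mathsf T})$, where $\xi\in\mathbb F_2^m$ extends $w$ and solves the system for $\omega$. One exists exactly when $w$ has address $\omega$.

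Finally, give the users *cells* $\Gamma_\omega,\Gamma'_\omega\in\mathbb F_2^{m+m^2}$ for each $\omega$. With $Z_1=(S_1,K,\Gamma)$ and $Z_2=(S_2,K',\Gamma')$, define
$$f_n(Z_1,Z_2)=1\iff\Gamma_\omega+\Gamma'_\omega\text{ is a certificate for }(\omega,w)\text{ for some }\omega.$$
This function is defined on all pairs of inputs.

**Proof of Theorem 1, part 1.** The users run the walk and reach a leaf $v$. User 1 sends $K_v$, and User 2 returns $\omega=K_v\cdot K'_v$. They then test $\Gamma_\omega+\Gamma'_\omega=(\xi,\Sigma)$ with public coins.

Replace the products in the equations by entries of $\Sigma$. The equations, and the condition that $\xi$ extends $w$, are then affine in the users' bits. A random linear combination of them is evaluated with one bit of communication, and detects a violation with probability $1/2$.

To test $\Sigma=\xi\xi^{\mathsf T}$, they compare $u^{\mathsf T}\Sigma u'$ with $(u\cdot\xi)(u'\cdot\xi)$ for random $u,u'$. This takes three bits and detects a violation with probability at least $1/4$. Both tests are repeated $O(\log n)$ times, and User 2 outputs $1$ if all pass.

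If $f_n=0$, no cell holds a certificate, and the tests reject with probability at least $1-1/N$. If $f_n=1$, then $S$ is regular. With probability at least $1-1/N$ the users find the address, and the tests pass. ∎

**Proof of Theorem 1, part 2.** We define two input laws. In both, $S$ has the law of Section IV.

Under $P_0$, all keys and cells are independent and uniform. Then $Z_1,Z_2$ are independent, and $f_n=1$ with probability at most $2^{-m^2}$.

Under $P_1$, draw a uniform $\omega$, and condition the uniform keys on $K_v\cdot K'_v=\omega$ for all good $v$. The cells are uniform, except that $\Gamma_\omega+\Gamma'_\omega$ is set to a fixed certificate for $(\omega,w)$, or to zero if $S$ is not regular. Then $f_n=1$ with probability $1-o(1)$.

Let $\mu_n=(P_0+P_1)/2$. Take a classical protocol with error at most $1/3$ and cost $c_\mu$ under $\mu_n$, and append its output to the transcript. By (F2), its cost $c$ under $P_0$ satisfies $c\le2c_\mu+1$. We may assume $c\le n$. In this proof $s,t$ denote values of $S,T$. The error bound gives
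$$\sum_{s,t}\min\{P_0(s,t),P_1(s,t)\}\le\tfrac23+o(1). \tag{16}$$

Under $P_0$ and given $(s,t)$, the pairs $(K,\Gamma)$ and $(K',\Gamma')$ are independent. Let $\Phi,\Phi'$ be their densities with respect to the uniform laws. These are determined by $(s_1,t)$ and $(s_2,t)$ respectively. Bayes' rule gives
$$P_1(s,t)=P_0(s,t)\,E_{P_1}[\Phi\Phi'\mid S=s]. \tag{17}$$

*Step 1: the cells.* Write $\Phi(k)$ for the marginal density of $K$. Let $\Delta_\omega(k)$ be the total variation distance of $\Gamma_\omega$ from uniform, given $(s_1,t)$ and $K=k$. The cells are independent under $P_0$, so Pinsker's inequality gives $E_{P_0}\sum_\omega2\Delta_\omega(K)^2\le c$. Adjoin to $P_0$ an independent uniform $\omega$. Then
$$E_{P_0}\Delta_\omega(K)\le\sqrt{c/(2q)}=o(1).$$

Put $d=100(c+1)$. Call $k$ *retained* if $\Phi(k)\le\exp(d)$ and $\Delta_\omega(k)\le1/100$. Since $E_{P_0}(\ln\Phi(K))_+\le c+1$, the vector $K$ is retained with probability at least $0.99-o(1)$. Define retained $k'$ in the same way.

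Suppose two densities $\phi,\phi'$ on a cell are within total variation $1/100$ of uniform. For uniform $u$ and any shift $g$,
$$E[\phi(u)\phi'(u+g)]\ge E\min(\phi,1)+E\min(\phi',1)-1\ge0.98.$$
So, for retained $k,k'$, averaging over the cells in (17) leaves at least $0.98\,\Phi(k)\Phi'(k')$.

*Step 2: splitting the retained keys.* Fix $(s_1,t,\omega)$, and use the law of $K$ with density $\Phi$. Start with the retained set. While the remaining set has probability at least $1/100$, do the following.

Choose a maximal set $L$ of leaves, possibly empty, for which some value of $K_L=(K_v)_{v\in L}$ has probability at least $\Omega^{-0.8|L|}$ conditionally on the remaining set. Remove the vectors with that value. They form a *part* with label $L$.

By maximality, for every set $L''$ disjoint from $L$, each value of $K_{L''}$ has probability at most $\Omega^{-0.8|L''|}$ within the part. Also $\Omega^{-0.8|L|}\le100\exp(d)\,\Omega^{-|L|}$, so
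$$|L|\ln\Omega\le5(d+5). \tag{18}$$
Split the keys of User 2 in the same way, with labels $L'$. Both key vectors lie in parts with probability at least $0.96-o(1)$.

*Step 3: parts whose labels contain no good leaf.* Fix $(s,t,\omega)$ and such a pair of parts. Let $\mathbb G$ be the set of good leaves. Take a nontrivial additive character of $\mathbb F^{\mathbb G}$, with support $L''$, and evaluate it at $(K_v\cdot K'_v)_{v\in\mathbb G}$. As a matrix indexed by $(K_{L''},K'_{L''})$, it is $\Omega^{|L''|/2}$ times a unitary matrix. Each of the two probability vectors has Euclidean norm at most $\Omega^{-0.4|L''|}$. So the mean of the character has modulus at most $\Omega^{-0.3|L''|}$.

These moduli sum to at most $(1+q\Omega^{-0.3})^{|\mathbb L|}-1=o(1)$. By Fourier inversion, within the two parts,
$$P_0(K_v\cdot K'_v=\omega\text{ for all }v\in\mathbb G)=(1\pm o(1))\,q^{-|\mathbb G|}.$$
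The same estimate holds for uniform keys. Hence the integral of $\Phi(k)\Phi'(k')$ over the two parts changes by a factor $1\pm o(1)$ when uniform keys are replaced by their law under $P_1$ given $(s,\omega)$.

Let $\mathcal E$ be the event that both key vectors lie in parts and $L\cup L'$ contains no good leaf. From (17) and Step 1,
$$P_1(s,t)\ge(0.98-o(1))\,P_0(S=s,T=t,\mathcal E).$$
The right side is also at most $P_0(s,t)$. So (16) gives $P_0(\mathcal E)\le0.69$ for large $J$. Thus $L\cup L'$ contains a good leaf with probability at least $0.27-o(1)>1/4$.

*Step 4: a search protocol.* On input $S$, the users sample keys and cells privately and $\omega$ publicly. They run the protocol and announce $L$ and $L'$. A user whose key vector lies in no part announces the empty set.

By (18), the list has at most $n$ leaves. Since $\ln(|\mathbb L|+1)\le(\ln\Omega)/10$, the announcements have entropy at most $d+5$. Lemma 2 gives
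$$101c+105>\gamma^2n/100.$$
Hence $c_\mu\ge\kappa n$ for large $J$, with $\kappa=\gamma^2/30000$. ∎

## VI. Source-channel separation

The function $f_n$ depends on both inputs, whereas a distortion measure may see only one source. An authentication tag removes this difference.

**Proof of Theorem 2.** Let $(Z_1,Z_2)\sim\mu_n$. Let $\Theta$ be an independent, uniformly random map from the alphabet of $Z_2$ to $\{0,1\}^{n^2}$. The sources are
$$Z_1^*=(Z_1,\Theta),\qquad Z_2^*=(Z_2,\Theta(Z_2)).$$
A reproduction of $Z_1^*$ is a triple $(z,\theta,g)$. Its distortion is $0$ if $\Theta(z)=\theta$ and $g=f_n(Z_1,z)$, and $1$ otherwise. The distortion measure for $Z_2^*$ is identically zero.

The joint code uses the boxes in the first $n$ slots. It then runs the protocol of Theorem 1. Each message is padded by $\lceil\sqrt n\,\rceil$ bits and sent with a block code at half the capacity of its channel. This takes $o(n)$ further slots, and the total probability of a decoding error is $o(1)$. User 2 outputs $Z_2^*$ together with the computed bit. The distortion is $o(1)$, and the public coins can be fixed by averaging.

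Now take a separation architecture with $\rho$ slots per symbol. By (F3), some protocol for one pair has cost $c\le\rho(C_1+C_2)$ and distortion at most $1/4$. We may assume $c\le n$.

Call the output a *forgery* if $z\ne Z_2$ and $\Theta(z)=\theta$. If the output were independent of $Z_1^*$ given $Z_2^*$, a forgery would have probability at most $2^{-n^2}$. The actual law has divergence at most $c$ from that conditionally independent law. By data processing,
$$P(\text{forgery})\le\frac{c+\ln2}{n^2\ln2}=o(1).$$
So $g=f_n(Z_1,Z_2)$ with probability at least $2/3$ for large $n$.

Regard $\Theta$ as a public coin. This gives a classical protocol for $f_n$ under $\mu_n$. By the chain rule, its cost is
$$I(Z_1;T|Z_2,\Theta)+I(Z_2;T|Z_1,\Theta)\le I(Z_1^*;T|Z_2^*)+I(Z_2^*;T|Z_1^*)=c.$$
Theorem 1 gives $\rho(C_1+C_2)\ge c\ge\kappa n$. ∎

## VII. Recapitulation and research directions

Recapitulation: A local box is worth no more than shared randomness. Every nonlocal box with finite alphabets reduces the interactive communication complexity of some total Boolean functions by at least a logarithmic factor, even against amortized classical codes. When it couples two channels of positive capacities, there are dependent sources on which separation needs at least $\kappa/(C_1+C_2)-o(1)$ times as many slots as joint coding.

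Research directions: Determine whether weak boxes can save more than a logarithmic factor, and how many rounds a given saving requires. Find functions with short inputs and a natural description which show the same effect.
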